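\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\uad}{\mathcal U_{ad}}
\newcommand{\xw}{\chi_\omega}
\newcommand{\xe}{\chi_E}

\begin{document}
\title{A Feedback Proof of the Bang-Bang Principle\\ for the Internally Controlled Heat Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We give a short proof of G.~Wang's bang-bang principle for the Dirichlet heat equation on a smooth bounded domain $\Omega$, controlled from a nonempty open subset. The principle says that, for any nonempty target set and any nonempty, closed, bounded control set $U\subset L^2(\Omega)$, a time optimal control lies on $\partial U$ at almost every instant before the optimal time. As in the original proof, the outside input is the classical spectral inequality for the Laplacian. We show that one explicit linear feedback, switched on during an arbitrary set $E\subset[0,T]$ of positive measure, brings the state to zero, with a control whose $L^\infty(0,T;L^2(\Omega))$ norm is at most $e^{C/|E|}$ times the norm of the initial state. This follows from a single energy estimate. The proof needs no density point, no subdivision of time, no telescoping series and no duality argument.

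\section{Introduction}

Throughout, $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded connected open set of class $C^\infty$, and $\omega\subset\Omega$ is open and nonempty. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the real space $L^2(\Omega)$, $\chi_F$ for the indicator function of a set $F$, and $|E|$ for the Lebesgue measure of $E\subset\mathbb R$. The state equation is
\begin{equation}\label{heat}
\left\{\begin{array}{ll}
y_t-\Delta y=\xw u &\text{in }\Omega\times(0,\infty),\\
y=0&\text{on }\partial\Omega\times(0,\infty),\\
y(0)=y_0\in L^2(\Omega).
\end{array}\right.
\end{equation}
For $u\in L^\infty(0,\infty;L^2(\Omega))$, its solution is the continuous $L^2(\Omega)$-valued function
\[
y(t;u,y_0)=e^{t\Delta}y_0+\int_0^te^{(t-\sigma)\Delta}\xw u(\sigma)\,d\sigma .
\]
Fix a nonempty target set $S\subset L^2(\Omega)$ and a nonempty, closed, bounded control set $U\subset L^2(\Omega)$. Let $\uad$ consist of the measurable maps $u:[0,\infty)\to L^2(\Omega)$ with $u(t)\in U$ for almost every $t$. The time optimal control problem is
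\[
{\bf(P)}\qquad T^*=\inf\{t\ge0:\ y(t;u,y_0)\in S\text{ for some }u\in\uad\}.
\]
A control $u^*\in\uad$ is \emph{optimal} if $T^*<\infty$ and $y(T^*;u^*,y_0)\in S$.

Wang \cite{W} proved that every optimal control satisfies $u^*(t)\in\partial U$ for almost every $t\in[0,T^*]$. The purpose of this paper is to prove that theorem, in its full generality, by a simpler argument (Theorem~\ref{bb}). We also recover the consequences on uniqueness drawn in \cite{W}.

The difficulty is that a control which violates the principle can be perturbed freely only on some measurable set of times, about which nothing is known except that its measure is positive. One therefore needs a null controllability property for such sets. We establish it in the following form.

\medskip
\noindent{\bf(C)} {\it If $E\subset[0,T]$ has positive measure, then every $z_0\in L^2(\Omega)$ can be steered to zero at time $T$ by a control $u$ that vanishes outside $E$ and obeys $\|u(t)\|\le e^{C/|E|}\|z_0\|$, where $C$ depends only on $\Omega$ and $\omega$.}
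\medskip

\noindent The control is given by a formula. For a suitable constant $K$ and $C=9K^2$, it is
\begin{equation}\label{formula}
u(t)=-\xe(t)\,\exp\Big(\frac{C}{|E\cap[t,T]|}\Big)\,\xw\,e^{-K\sqrt{-\Delta}}\,z(t)
\end{equation}
as long as $|E\cap[t,T]|>0$, and zero afterwards. Here $z(t)$ is the current state. We check that the square of the scalar gain, multiplied by $\langle e^{-K\sqrt{-\Delta}}z,z\rangle$, does not increase. This one fact both bounds the control and forces the state to vanish.

Beyond standard semigroup theory, we quote only the spectral inequality of Lebeau and Zuazua \cite{LZ}, stated as Theorem~\ref{spec}. It is an elliptic estimate, involving neither time nor controls. It is also the starting point of \cite{W} and of \cite[Section~2]{AEWZ}. Everything leading from it to the bang-bang principle is proved below.

We now describe the earlier work. The deduction of a bang-bang property by shifting a control in time and correcting the error goes back to Fattorini \cite{F}. Mizel and Seidman \cite{MS} tied it to null controllability from measurable sets of times. Section~3 is this known argument, and our contribution is in Section~2. In \cite{W}, null controllability is obtained by running the Lebeau--Robbiano iteration \cite{LR} on infinitely many intervals accumulating at a density point of $E$. A shorter route was found by Phung and Wang \cite{PW}, building on Miller \cite{M}, and was developed by Apraiz, Escauriaza, Wang and Zhang \cite{AEWZ}. One proves an interpolation inequality for the heat flow, selects a geometric sequence of times near a density point, sums a telescoping series to get an $L^1$ observability inequality, and produces the control by duality. This remains the usual method (see, for example, \cite{CL}), and it also handles measurable sets in space-time, which we do not treat. Liu and Wu \cite[Lemma~3.6]{LW} have a version of the telescoping step in which the time set enters the constants only through a lower bound on its measure, so uniformity of that kind is not new. In the present proof, all four steps of that method are replaced by Lemma~\ref{coer} and one differentiation.

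The closest work in method is that of Xiang \cite{X}. It uses the spectral inequality to stabilize the heat equation at any rate $\lambda$, with a finite-rank feedback and a Lyapunov function that both depend on $\lambda$. Null controllability then follows, as in Coron and Nguyen \cite{CN}, by changing $\lambda$ along an infinite sequence of intervals and estimating the loss at each change. Xiao and Zhang \cite{XZ} use such feedbacks on measurable sets for a Ginzburg--Landau equation. The new point here is that \emph{one} operator and \emph{one} Lyapunov function serve for all rates. Only a scalar gain has to vary, and it can vary continuously with no loss. Three ingredients have precedents elsewhere. Weights $e^{-K\sqrt{\lambda_j}}$ occur in the observability estimates of Fern\'andez-Cara and Zuazua \cite{FZ}. Gains that blow up at the final time are a familiar device in prescribed-time stabilization \cite{SWHK}. The form of Lemma~\ref{coer} was suggested by Nash's method \cite{N} and the super-Poincar\'e inequalities of F.-Y.~Wang \cite{FYW}.

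Section~2 contains the proof of {\bf(C)}. Section~3 deduces the bang-bang principle and its consequences.

\section{The null controllability (C) by feedback}

This section is devoted to the following statement.

\begin{theorem}\label{null}
There is a constant $C=C(\Omega,\omega)>0$ with the following property. For every $T>0$, every measurable $E\subset[0,T]$ with $|E|>0$ and every $z_0\in L^2(\Omega)$, there is a measurable $u:[0,\infty)\to L^2(\Omega)$, vanishing outside $E$, such that
\[
y(T;u,z_0)=0\qquad\text{and}\qquad \|u(t)\|\le e^{C/|E|}\|z_0\|\quad\text{for all }t\ge0 .
\]
\end{theorem}

Let $\{e_j\}_{j\ge1}$ be an orthonormal basis of $L^2(\Omega)$ made of Dirichlet eigenfunctions, with $-\Delta e_j=\mu_j^2e_j$ and $0<\mu_1\le\mu_2\le\cdots$. For $z\in L^2(\Omega)$ and $j\ge1$ we put $z_j=\langle z,e_j\rangle$. The result we quote is the following (\cite{LZ}; see also \cite{JL,LR}).

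\begin{theorem}[Spectral inequality]\label{spec}
There are constants $C_1\ge1$ and $C_2>0$, depending only on $\Omega$ and $\omega$, such that $\|f\|^2\le C_1e^{C_2\mu}\|\xw f\|^2$ whenever $\mu>0$ and $f\in\operatorname{span}\{e_j:\mu_j\le\mu\}$.
\end{theorem}

Set $K=2+2C_2+2\mu_1^{-1}\log C_1$. Then, for every $s>0$,
\begin{equation}\label{spec2}
\|f\|^2\le e^{Ks}\|\xw f\|^2\qquad\text{for all }f\in\operatorname{span}\{e_j:\mu_j\le2s\}.
\end{equation}
Indeed, if $2s<\mu_1$ then $f=0$, and otherwise $\log C_1\le 2s\mu_1^{-1}\log C_1$.

Let $Q=e^{-K\sqrt{-\Delta}}$, that is, $Qe_j=e^{-K\mu_j}e_j$. Define an energy and its dissipation by
\[
V(z)=\langle Qz,z\rangle=\sum_je^{-K\mu_j}z_j^2,\qquad
D(z)=\sum_j\mu_j^2e^{-K\mu_j}z_j^2 .
\]
The weights are bounded, so both quadratic forms are continuous on $L^2(\Omega)$. Moreover,
\begin{equation}\label{V}
\|Qz\|^2\le V(z)\le\|z\|^2,\qquad\text{and}\qquad V(z)=0\ \text{ only if }\ z=0 .
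\end{equation}

\begin{lemma}\label{coer}
For all $s>0$ and all $z\in L^2(\Omega)$,
\[
s^2V(z)\le D(z)+e^{3Ks}\|\xw Qz\|^2 .
\]
\end{lemma}

\begin{proof}
Put $p=Qz$, and write $p=f+h$ with $f=\sum_{\mu_j\le2s}p_je_j$. We have
\[
s^2V(z)-D(z)=\sum_j(s^2-\mu_j^2)\,e^{K\mu_j}\,p_j^2 .
\]
The coefficient of $p_j^2$ is negative when $\mu_j>s$, so it never exceeds $s^2e^{Ks}$. When $\mu_j>2s$, it is at most $-3s^2e^{2Ks}$. Using \eqref{spec2}, and then $\|\xw f\|^2\le2\|\xw p\|^2+2\|h\|^2$, we obtain
\begin{align*}
s^2V(z)-D(z)&\le s^2e^{Ks}\|f\|^2-3s^2e^{2Ks}\|h\|^2\\
&\le s^2e^{2Ks}\big(\|\xw f\|^2-3\|h\|^2\big)\le 2s^2e^{2Ks}\|\xw p\|^2 .
\end{align*}
Finally, $2s^2\le e^{2s}\le e^{Ks}$.
\end{proof}

Here is how the lemma will be used. It says that the feedback $u=-g\xw Qz$ with gain $g=e^{3Ks}$ makes $\sqrt V$ decay at rate at least $s^2$. The control has norm at most $g\sqrt V$, so it stays bounded if $g$ grows at that same rate. This amounts to the equation $3Ks'=s^2$, whose positive solutions blow up in finite time. At the blow-up time, $V$ must vanish. Outside $E$ we freeze the gain and switch the feedback off, which does no harm because the free heat flow does not increase $V$.

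\begin{proof}[Proof of Theorem~\ref{null}]
Let $C=9K^2$ and $m(t)=|E\cap[t,T]|$ for $t\in[0,T]$. The function $m$ is Lipschitz, with $m'=-\xe$ almost everywhere, $m(0)=|E|$ and $m(T)=0$. Let $\tau\in(0,T]$ be its first zero. On $[0,\tau)$ define the locally Lipschitz functions
\[
s(t)=\frac{3K}{m(t)},\qquad g(t)=e^{3Ks(t)}=e^{C/m(t)} .
\]
Then
\begin{equation}\label{gain}
g'=\xe s^2g\ \text{ a.e.},\qquad g(0)=e^{C/|E|},\qquad g(t)\to\infty\ \text{ as }t\uparrow\tau .
\end{equation}

Let $z\in C([0,\tau);L^2(\Omega))$ be the mild solution of the Dirichlet problem
\[
z'=\Delta z+\xw u,\qquad u=-\xe\,g\,\xw Qz,\qquad z(0)=z_0 .
\]
It exists and is unique by the usual contraction argument, since $\xw Q$ is a bounded operator and $\xe g$ is measurable and bounded on each $[0,b]$ with $b<\tau$.

The Fourier coefficients satisfy $z_j'=-\mu_j^2z_j+\langle\xw u,e_j\rangle$ almost everywhere. Multiply by $e^{-K\mu_j}z_j$, integrate in time and sum over $j$. The sum passes under the integral because $\mu_j^2e^{-K\mu_j}$ is bounded and $\|z\|$, $\|u\|$ are locally bounded. Hence $V(z(t))$ is locally absolutely continuous on $[0,\tau)$, and almost everywhere
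\begin{equation}\label{energy}
\frac12\frac{d}{dt}V(z)=-D(z)-\xe\,g\,\|\xw Qz\|^2\le-\xe\,s^2\,V(z).
\end{equation}
The inequality is Lemma~\ref{coer} when $t\in E$, and it is $D\ge0$ when $t\notin E$.

By \eqref{gain} and \eqref{energy}, the product $g^2V(z)$ is nonincreasing. With \eqref{V}, this gives
\begin{equation}\label{key}
\|u(t)\|^2\le g(t)^2\,V(z(t))\le g(0)^2\,V(z_0)\le e^{2C/|E|}\|z_0\|^2,\qquad 0\le t<\tau .
\end{equation}
Extend $u$ by zero for $t\ge\tau$. It vanishes outside $E$ and has the required bound. In particular $y(\cdot\,;u,z_0)$ is continuous on $[0,\infty)$, and it equals $z$ on $[0,\tau)$. Since $g(t)\to\infty$ as $t\uparrow\tau$, \eqref{key} yields $V(y(\tau;u,z_0))=0$. By \eqref{V}, the state is zero at time $\tau$. No control acts afterwards, so $y(T;u,z_0)=0$.
\end{proof}

\begin{remark}
In \cite[Theorem~2.1]{W}, null controllability is stated on $[0,T-\delta]$ for the translates $E-\delta$, with a bound uniform in small $\delta\ge0$. This is contained in Theorem~\ref{null}. For $0\le\delta\le|E|/2$, the set $(E-\delta)\cap[0,T-\delta]$ has measure at least $|E|/2$, so the cost is at most $e^{2C/|E|}$.
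\end{remark}

\section{The bang-bang principle and its consequences}

We now return to the problem {\bf(P)}. The first result is the main theorem of \cite{W}.

\begin{theorem}\label{bb}
Let $S\subset L^2(\Omega)$ be nonempty, and let $U\subset L^2(\Omega)$ be nonempty, closed and bounded. If $u^*$ is an optimal control for {\bf(P)}, then $u^*(t)\in\partial U$ for almost every $t\in[0,T^*]$. If in addition $\xw U\subset U$, then $\xw u^*(t)\in\partial U$ for almost every $t\in[0,T^*]$.
\end{theorem}

\begin{proof}
Write $y^*(t)=y(t;u^*,y_0)$ and $d(t)=\operatorname{dist}(u^*(t),L^2(\Omega)\setminus U)$. The function $d$ is measurable, and it is positive wherever $u^*(t)\in U\setminus\partial U$. So if the first assertion fails, there is $\varepsilon\in(0,T^*)$ for which
\[
E=\{t\in(\varepsilon,T^*):\ d(t)>\varepsilon\}
\]
has positive measure. By continuity of $y^*$, we can choose $\delta\in(0,\varepsilon)$ so that $z_0=y_0-y^*(\delta)$ satisfies $e^{C/|E|}\|z_0\|\le\varepsilon$.

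The set $E-\delta$ lies in $[0,T^*-\delta]$ and has measure $|E|$. Theorem~\ref{null} gives a control $u$, vanishing outside $E-\delta$, with $\|u(t)\|\le\varepsilon$ for all $t$ and $y(T^*-\delta;u,z_0)=0$. Put
\[
v(t)=u^*(t+\delta)+u(t),\qquad t\ge0 .
\]
For $t\in E-\delta$ we have $\|u(t)\|<d(t+\delta)$, so $v(t)\in U$. For other $t$ we have $v(t)=u^*(t+\delta)$. Thus $v\in\uad$. Since $y_0=y^*(\delta)+z_0$, linearity and time invariance of \eqref{heat} give
\[
y(t;v,y_0)=y^*(t+\delta)+y(t;u,z_0).
\]
Therefore $y(T^*-\delta;v,y_0)=y^*(T^*)\in S$, contrary to the definition of $T^*$.

If $\xw U\subset U$, then $\xw u^*$ belongs to $\uad$ and produces the same trajectory as $u^*$. It is therefore optimal, and the first assertion applies to it.
\end{proof}

Let $B(v_0,R)$ denote the closed ball of $L^2(\Omega)$ with centre $v_0$ and radius $R>0$. The inclusion $\xw B(0,R)\subset B(0,R)$ gives the following special case.

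\begin{corollary}\label{ball}
If $U=B(0,R)$ and $S$ is nonempty, then every optimal control for {\bf(P)} satisfies $\|\xw u^*(t)\|=R$ for almost every $t\in[0,T^*]$.
\end{corollary}

The two remaining results of \cite{W} follow by standard arguments, which we include for completeness.

\begin{theorem}\label{uniq}
If $S$ is nonempty and convex and $U=B(v_0,R)$, then any two optimal controls for {\bf(P)} agree almost everywhere on $[0,T^*]$.
\end{theorem}

\begin{proof}
Let $u^*$ and $v^*$ be optimal. Since $U$ and $S$ are convex, $w=(u^*+v^*)/2$ is optimal too. By Theorem~\ref{bb}, $\|w-v_0\|=R$ almost everywhere on $[0,T^*]$. The parallelogram law then gives, almost everywhere on that interval,
\[
\|u^*-v^*\|^2=2\|u^*-v_0\|^2+2\|v^*-v_0\|^2-4\|w-v_0\|^2\le0 .\qedhere
\]
\end{proof}

\begin{theorem}
If $S$ is closed and convex, $0\in S$ and $U=B(0,R)$, then {\bf(P)} has an optimal control $u^*$. It is unique almost everywhere on $[0,T^*]$, and $\|\xw u^*(t)\|=R$ for almost every $t\in[0,T^*]$.
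\end{theorem}

\begin{proof}
By Corollary~\ref{ball} and Theorem~\ref{uniq}, only existence is left. Apply no control until $\|e^{t\Delta}y_0\|\le Re^{-C}$, and from that moment use Theorem~\ref{null} with $T=1$ and $E=[0,1]$. This control belongs to $\uad$ and reaches $0\in S$, so $T^*<\infty$.

Take $T_k\in[T^*,T^*+1]$ and $u_k\in\uad$ with $T_k\to T^*$ and $y(T_k;u_k,y_0)\in S$. Along a subsequence, $u_k\rightharpoonup u^*$ in $X=L^2(0,T^*+1;L^2(\Omega))$. The constraint $\|u(t)\|\le R$ defines a closed convex subset of $X$, so $u^*$, extended by zero, lies in $\uad$. For each $\varphi\in L^2(\Omega)$,
\[
\langle y(T_k;u_k,y_0),\varphi\rangle=\langle e^{T_k\Delta}y_0,\varphi\rangle+\int_0^{T_k}\langle u_k(t),\xw e^{(T_k-t)\Delta}\varphi\rangle\,dt .
\]
The functions $\xw e^{(T_k-t)\Delta}\varphi$, extended by zero for $t>T_k$, converge strongly in $X$ by dominated convergence. Hence $y(T_k;u_k,y_0)\rightharpoonup y(T^*;u^*,y_0)$. Since $S$ is weakly closed, $u^*$ is optimal.
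\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AEWZ} J.~Apraiz, L.~Escauriaza, G.~Wang and C.~Zhang, Observability inequalities and measurable sets, \emph{J. Eur. Math. Soc.} 16 (2014), 2433--2475.

\bibitem{CL} X.~Chen and K.~Le Balc'h, Observability from measurable sets for strongly coupled parabolic systems, arXiv:2610.31876.

\bibitem{CN} J.-M.~Coron and H.-M.~Nguyen, Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach, \emph{Arch. Ration. Mech. Anal.} 225 (2017), 993--1023.

\bibitem{F} H.~O.~Fattorini, Time-optimal control of solutions of operational differential equations, \emph{J. SIAM Control Ser. A} 2 (1964), 54--59.

\bibitem{FZ} E.~Fern\'andez-Cara and E.~Zuazua, The cost of approximate controllability for heat equations: the linear case, \emph{Adv. Differential Equations} 5 (2000), 465--514.

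\bibitem{JL} D.~Jerison and G.~Lebeau, Nodal sets of sums of eigenfunctions, in \emph{Harmonic Analysis and Partial Differential Equations}, Univ. Chicago Press, 1999, 223--239.

\bibitem{LR} G.~Lebeau and L.~Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.

\bibitem{LZ} G.~Lebeau and E.~Zuazua, Null-controllability of a system of linear thermoelasticity, \emph{Arch. Ration. Mech. Anal.} 141 (1998), 297--329.

\bibitem{LW} Y.~Liu and W.~Wu, Null and approximate controllability of stochastic parabolic equations from measurable space--time sets, arXiv:2611.40695.

\bibitem{M} L.~Miller, A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups, \emph{Discrete Contin. Dyn. Syst. Ser. B} 14 (2010), 1465--1485.

\bibitem{MS} V.~J.~Mizel and T.~I.~Seidman, An abstract bang-bang principle and time-optimal boundary control of the heat equation, \emph{SIAM J. Control Optim.} 35 (1997), 1204--1216.

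\bibitem{N} J.~Nash, Continuity of solutions of parabolic and elliptic equations, \emph{Amer. J. Math.} 80 (1958), 931--954.

\bibitem{PW} K.~D.~Phung and G.~Wang, An observability estimate for parabolic equations from a measurable set in time and its applications, \emph{J. Eur. Math. Soc.} 15 (2013), 681--703.

\bibitem{SWHK} Y.~Song, Y.~Wang, J.~Holloway and M.~Krstic, Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time, \emph{Automatica} 83 (2017), 243--251.

\bibitem{FYW} F.-Y.~Wang, Functional inequalities for empty essential spectrum, \emph{J. Funct. Anal.} 170 (2000), 219--245.

\bibitem{W} G.~Wang, A bang-bang principle of time optimal internal controls of the heat equation, arXiv preprint, December 2006. See also: $L^\infty$-null controllability for the heat equation and its consequences for the time optimal control problem, \emph{SIAM J. Control Optim.} 47 (2008), 1701--1720.

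\bibitem{X} S.~Xiang, Quantitative rapid and finite time stabilization of the heat equation, \emph{ESAIM Control Optim. Calc. Var.} 30 (2024), Paper No.~40.

\bibitem{XZ} Y.~Xiao and C.~Zhang, Null controllability on measurable sets for the complex cubic Ginzburg--Landau equation, arXiv:2609.29008.

\end{thebibliography}
\end{document}
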